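# Decidable and Undecidable Fuzzy Quantifiers in Description Logics with Concrete Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fuzzy $\mathcal{ALC}(\mathbf D)$ with quantifiers such as *most*, applied to crisp roles in finite interpretations. The results are: ($i$) if quantifiers are evaluated by the Sugeno integral, all truth functions are piecewise linear and the TBox is acyclic, then satisfiability is decidable and the best degree bound is a computable rational number; ($ii$) under sigma-count or OWA evaluation, satisfiability is undecidable with an empty TBox, for both Zadeh and Łukasiewicz connectives; ($iii$) for Łukasiewicz connectives, it is also undecidable when the minimum in the Sugeno integral is replaced by any other continuous t-norm. The last two results use quantifiers over concrete roles, or else number restrictions. Finally, ($iv$) without either of these, sigma-count and OWA satisfiability are equivalent to Hilbert's tenth problem over the rationals.

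## 1 INTRODUCTION

*Description Logics* (DLs) are the formal basis of ontology languages, and fuzzy DLs let an ontology use concepts that hold to a degree. Vagueness affects quantities as much as qualities. A travel ontology may describe a quiet hotel as one *most* of whose rooms have a *low* noise level. Here "low" is a fuzzy set of numbers and "most" is a fuzzy set of proportions.

Straccia's fuzzy $\mathcal{ALC}(\mathbf D)$ [16] handles the first kind of vagueness. It has explicit membership functions, modifiers and acyclic TBoxes, and it answers a query by solving one bounded Mixed Integer Program (bMIP). For the second kind, the outlook of [16] proposes quantifiers such as `most` and `usually` in place of $\forall$ and $\exists$. There are several standard methods for evaluating such a quantifier [5], all of which agree on crisp data. To our knowledge, it has not been settled for any of them whether the resulting logic is decidable.

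We show that the answer depends on the method. Throughout, interpretations are finite and quantifiers range over crisp roles.

- ($i$) Under the *Sugeno* method, best degree bounds can be computed exactly. This holds for acyclic TBoxes, number restrictions and all piecewise linear connectives, modifiers and predicates, continuous or not (Proposition 1).
- ($ii$) Under Zadeh's *sigma-count* and Yager's *OWA* method, any single quantifier makes satisfiability undecidable. No TBox is needed, and the connectives may be those of Zadeh or of Łukasiewicz (Proposition 2).
- ($iii$) The Sugeno method has a variant for every continuous t-norm. With Łukasiewicz connectives, the variant is decidable if and only if the t-norm is the minimum (Proposition 3). Even that case becomes undecidable if a smooth non-linear modifier is added (Proposition 4).
- ($iv$) Our undecidability proofs quantify over concrete roles, or use a number restriction. If both are excluded, the sigma-count and OWA logics are equivalent to Hilbert's tenth problem over $\mathbb Q$ (Proposition 5).

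The reason is arithmetical. A quantifier turns a proportion into a truth degree, and the connectives then compute with it. An abstract object can be duplicated, but a concrete value cannot. So a quantifier over a concrete role can isolate the proportion $1/n$, and this brings in the integers. The Sugeno method adds only divisibility to their linear structure, while the other methods add multiplication.

Section 2 defines the logic. Section 3 gives the decision procedure and Section 4 the negative results. Sections 5 and 6 cover related work and open questions, and two proofs are placed in the appendices.

## 2 DESCRIPTION LOGICS WITH FUZZY QUANTIFIERS

A function is *piecewise linear* (PL) if its graph is a finite union of sets, each given by finitely many weak or strict linear inequalities with rational coefficients. Examples are:

- crisp predicates such as $\leq_{18}$ and $=_{42}$;
- the triangular function $tri(x;a,b,c)$, which is $0$ outside $(a,c)$, is $1$ at $b$, and is linear in between;
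- the left shoulder $L(x;a,b)$, which is $1$ up to $a$, is $0$ from $b$ on, and is linear in between.

A *quantifier* is a continuous, non-decreasing PL function $Q:[0,1]\to[0,1]$ with $Q(0)=0$ and $Q(1)=1$. Expressions such as "few" and "about half" are obtained by combining quantifiers with connectives.

**Syntax.** Roles are *abstract* or *concrete*. Some are *features*, and some are declared *crisp*. Concepts are given by

$$C\to\top\mid\bot\mid A\mid C\sqcap C\mid C\sqcup C\mid\neg C\mid m(C)\mid\forall R.C\mid\exists R.C\mid (Q)R.C\mid(\geq k)R.C .$$

The last four forms are *restrictions*. In the last two, $R$ must be crisp, and $k\ge1$. If $R$ is concrete, the argument of a restriction is a predicate $d$ or its negation. Modifiers $m:[0,1]\to[0,1]$ and predicates $d:\mathbb R\to[0,1]$ are PL unless we say otherwise. The *depth* of a concept is the nesting depth of its restrictions.

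Knowledge bases $\mathcal K$ are as in [16]. The TBox is an acyclic set of axioms $A\sqsubseteq C$ and $A=C$, with at most one axiom for each name $A$. The ABox contains assertions $\langle a{:}C,q\rangle$ and $\langle(a,b){:}R,q\rangle$ with $q$ rational, and (in)equalities between individuals.

**Semantics.** An interpretation has a finite domain, maps individuals into it, and gives real degrees in $[0,1]$ to concept names and roles. Concrete values are rational numbers. The *$R$-fillers* of $u$ are the $w$ with $R(u,w)>0$. There are finitely many of them, and at most one if $R$ is a feature. Crisp roles take only the degrees $0$ and $1$. Unlike [16], we fix no finite precision, since proportions have arbitrary denominators.

The connectives are interpreted by a PL t-norm $\otimes$, t-conorm $\oplus$, negation and implication, where $0\Rightarrow x=1$ and $1\Rightarrow x=x$. *Zadeh* logic uses $\min$ and $\max$. *Łukasiewicz* logic uses $\max(x+y-1,0)$ and $\min(x+y,1)$. Both use the negation $1-x$ and the implication $(1-x)\oplus y$. With $w$ ranging over the fillers,

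$$(\exists R.C)(u)=\max_w R(u,w)\otimes C(w),\qquad(\forall R.C)(u)=\min_w R(u,w)\Rightarrow C(w),$$

where $\max\emptyset=0$ and $\min\emptyset=1$.

Let $R$ be crisp, and let $c_1\geq\dots\geq c_n$ be the degrees of $C$ at the $n$ fillers of $u$. The degree of $(\geq k)R.C$ is $c_k$, or $0$ if $n<k$. The degree of $(Q)R.C$ is $0$ if $n=0$. Otherwise it is given by one of the following *methods*:

$$\begin{array}{ll}
\text{sigma-count [19]:}& Q\big((c_1+\dots+c_n)/n\big),\\[2pt]
\text{OWA [17]:}& \sum_i\big(Q(\tfrac in)-Q(\tfrac{i-1}n)\big)\,c_i,\\[2pt]
\text{max-}{*}\text{, for a continuous t-norm }{*}\text{:}& \max_i\; c_i*Q(\tfrac in).
\end{array}$$

The case $*=\min$ is the *Sugeno* method [18]. If all $c_i$ lie in $\{0,1\}$ and a proportion $p$ of them equal $1$, then every method returns $Q(p)$.

A *model* of $\mathcal K$ satisfies the TBox axioms pointwise, respects the (in)equalities, and gives each assertion at least its stated degree. The *Best Degree Bound* (BDB) problem asks for $glb(\mathcal K,\alpha)$, the infimum of the degree of $\alpha$ over all models, taken to be $1$ if there is none. Here $\alpha$ is an assertion $a{:}C$ or a subsumption $A\sqsubseteq B$, whose degree is $\min_u A(u)\Rightarrow B(u)$.

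**Example 1** *Let* $\texttt{QuietHotel}=\texttt{Hotel}\sqcap(\texttt{Most})\texttt{room}.\exists\texttt{noise}.\texttt{Low}$ *and* $\texttt{Most}(p)=\max(0,2p-1)$. *Suppose that a hotel has four rooms, whose noise is low to the degrees $0.9,0.9,0.8,0.3$. The restriction has degree $0.45$ under sigma-count, $0.55$ under OWA, $0.5$ under the Sugeno method and $0.4$ under max-product.*

**Example 2** *Let the crisp concrete role* `size` *list the sizes in which a shoe is made, and let $Q(p)=p$. The possible degrees of* $(Q)\texttt{size}.{=_{42}}$ *are $0,1,\frac12,\frac13,\dots$ The feasible values of a variable in a bMIP form a finite union of intervals. So no bMIP describes the degrees of this concept.*

## 3 REASONING UNDER THE SUGENO METHOD

We replace the bMIP by linear constraints with divisibility. We first show how to optimize over such constraints, and then reduce the BDB problem to them.

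**Divisibility systems.** A *system* $S$ consists of finitely many weak and strict linear inequalities with rational coefficients, together with disjoint *groups* of variables $g=(e_g;y_{g,1},\dots,y_{g,r})$. The inequalities include
$$e_g>0,\qquad y_{g,i}>0,\qquad \textstyle\sum_i y_{g,i}=1$$
for each group, and $0\leq x_0\leq1$ for a designated variable $x_0$. A *solution* is a real vector that satisfies the inequalities and makes every quotient $y_{g,i}/e_g$ an integer. Thus $e_g=1/n$ and $y_{g,i}=m_i/n$, for positive integers $m_i$ with sum $n$.

We use the theorem of Bel'tyukov [1] and Lipshitz [8]: *the existential theory of the integers with $0$, $1$, addition, order and divisibility is decidable.*

**Lemma 1** *Solvability of a system is decidable. If $S$ is solvable, the infimum $\theta$ of $x_0$ is the same over real and over rational solutions. It is rational and can be computed from $S$.*

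*Proof.* The group variables are rational in every solution. Fixing them leaves a rational linear system, so $S$ has a rational solution if it has a real one. Applying this to $S\cup\{x_0<q\}$ for rational $q$ shows that the two infima agree. Now write all variables over a common unknown denominator $N\geq1$. This gives linear inequalities and divisibilities over the integers, so solvability is decidable.

Let $\bar S$ consist of the inequalities of $S$, with the strict ones made weak. A *certificate* consists of a rational solution $s$ of $S$, a set $G$ of groups, and a rational point $z$ satisfying $\bar S$. We require that $e_g(z)=0$ for $g\in G$, and that $z$ agrees with $s$ on all other groups. The *value* of the certificate is $x_0(z)$.

*Every certificate has value at least $\theta$.* For an integer $t\geq1$, the point $s_t=\frac1ts+(1-\frac1t)z$ satisfies all inequalities of $S$, including the strict ones. Groups outside $G$ are unchanged. For $g\in G$,
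$$\frac{y_{g,i}(s_t)}{e_g(s_t)}=\frac{y_{g,i}(s)}{e_g(s)}+(t-1)\frac{y_{g,i}(z)}{e_g(s)}.$$
This is an integer whenever $t-1$ is a multiple of the denominators in $z$. So $s_t$ is a solution for infinitely many $t$, and $x_0(s_t)\to x_0(z)$.

*Some certificate has value $\theta$.* Take rational solutions with $x_0\to\theta$. Pass to a subsequence on which each group either is constant or has $e_g\to0$. Let $G$ be the set of groups of the second kind, and let $s$ be any member of the subsequence. Let $P$ be the polyhedron given by $\bar S$ and the values of the constant groups. The projection of $P$ to $(x_0,(e_g)_{g\in G})$ is a polyhedron, hence closed, so it contains $(\theta,0,\dots,0)$. The minimum of $x_0$ on $P\cap\{e_g=0:g\in G\}$ is therefore at most $\theta$. It is attained at a rational point $z$, and by the previous paragraph it equals $\theta$.

To compute $\theta$, enumerate the certificates. Stop at the first value $q$ for which $S\cup\{x_0<q\}$ is unsolvable. ∎

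**Weighted models.** As in [16], we eliminate the TBox. We replace $A\sqsubseteq C$ by $A=\min(C,A^*)$, with $A^*$ new and $\min$ treated as one more connective, and then unfold all definitions. A subsumption query becomes the query $a{:}(A\Rightarrow B)$ for a new individual $a$. So let $\mathcal K$ be an ABox and let $a_0{:}C_0$ be the query. Let $\sigma$ be the number of their subconcepts and $h$ their maximal depth. Below, "concept" and "restriction" refer to these subconcepts.

Consider a restriction $E$ with crisp role $R$ and argument $C$, at an element $u$ with $n\geq1$ fillers. For $v\in[0,1]$, let $n_>$ and $n_\geq$ count the fillers with $C(w)>v$ and with $C(w)\geq v$. Then $E(u)=v$ is equivalent to

$$\begin{array}{ll}
Q(n_>/n)\leq v\leq Q(n_\geq/n)&\text{for }(Q)R.C,\\
n_>=0<n_\geq&\text{for }\exists R.C,\\
n_><n=n_\geq&\text{for }\forall R.C,\\
n_><k\leq n_\geq,\text{ or both }n<k\text{ and }v=0&\text{for }(\geq k)R.C.
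\end{array}\tag{1}$$

For the first line, note that some $\min(c_i,Q(i/n))$ is at least $v$ iff $Q(n_\geq/n)\geq v$, and that some exceeds $v$ iff $Q(n_>/n)>v$.

The *signature* of a filler $w$ at $(u,R)$ is the list of the signs of $C(w)-E(u)$, for all restrictions $E$ on $R$ with their arguments $C$. There are at most $3^\sigma$ signatures. By (1), replacing a filler by another with the same signature changes no restriction at $u$. For a concrete role, every real number has a signature.

A *weighted interpretation* also gives each filler of a crisp role a positive integer weight, which must be $1$ for features. Fillers are counted with their weights, and (1) remains valid. The interpretation is *admissible* if the signature is constant on a neighbourhood of every concrete filler of weight greater than $1$.

**Lemma 2** *There is a computable bound $B$ such that the degrees of $a_0{:}C_0$ in models of $\mathcal K$ are exactly its degrees in admissible weighted models with at most $B$ elements and concrete fillers.*

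*Proof.* Start from a model. At every pair $(u,R)$, keep the edges to elements denoted by individuals. Prune the remaining edges as follows, using weight $1$ unless another is stated.

- If $R$ is not crisp, keep one filler attaining the maximum or minimum of each restriction.
- If $R$ is crisp and abstract, keep one filler of each signature. Its weight is the number of fillers it represents.
- If $R$ is crisp and concrete, keep the fillers at which the signature is not locally constant. Treat the others as in the abstract case.

In the last case, the number of exceptional fillers has a computable bound. Indeed, a predicate has finitely many breakpoints, and each open linear piece contributes at most one further exceptional point per restriction.

By induction on concepts, using (1), all degrees at all elements are unchanged. The number of fillers per element is now computably bounded. Delete the elements that cannot be reached from an individual in at most $h$ steps. This preserves admissibility and the degrees at individuals, and it gives the bound $B$.

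Conversely, take an admissible weighted model with domain $W$ and weights at most $M$. Use the domain $W\times\{1,\dots,M\}$, placing the individuals in the first copy. Each $(u,i)$ inherits the degrees of the concept names at $u$. An abstract filler $w$ of weight $m$ yields the fillers $(w,1),\dots,(w,m)$ of $(u,i)$, with the same role degree; for non-crisp roles take $m=1$. A concrete filler of weight $m>1$ is replaced by $m$ distinct unused rationals with its signature, which exist by admissibility. By induction and (1), every concept has the same degree at $(u,i)$ as at $u$. ∎

**The BDB problem.** We can now combine the two lemmas.

**Proposition 1** *Under the Sugeno method, with PL connectives, modifiers and predicates and an acyclic TBox, satisfiability is decidable. Moreover, $glb(\mathcal K,\alpha)$ is rational and can be computed from $\mathcal K$ and $\alpha$.*

*Proof.* A *shape* specifies a domain, the denotations of the individuals, the abstract edges, and the number of concrete fillers at each $(u,R)$. Finitely many shapes respect the bound $B$, the features and the (in)equalities.

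For each shape, introduce variables for the role degrees, the concrete fillers, and the degree of each concept at each element. Let $x_0$ be the degree of $a_0{:}C_0$. For each $(u,R)$ with $R$ crisp and at least one filler, introduce a group $g$. The variable $e_g$ stands for $1/n$, where $n$ is the total weight, and $y_{g,w}$ stands for the weight of $w$ divided by $n$.

Once the signatures are fixed, $n_>/n$ and $n_\geq/n$ are sums of variables $y_{g,w}$. Comparing a count with an integer $k$ amounts to comparing such a sum with $ke_g$. Hence (1) is a Boolean combination of linear inequalities. So are the conditions for the other constructors, the assertions, the weights of features and the distinctness of concrete fillers. Admissibility is a first-order condition in linear real arithmetic, so quantifier elimination brings it to the same form.

Disjunctive normal form now gives finitely many systems. Every weighted model from Lemma 2 gives a real solution of one of them, and every rational solution gives such a model. Apply Lemma 1 to each system and take the least infimum. ∎

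Crisp predicates are treated exactly here, so their $\epsilon$-approximation in [16, Appendix A] is not needed.

## 4 UNDECIDABLE CASES

Fix an arbitrary quantifier $Q$. A knowledge base is *basic* if it has an empty TBox, one individual, depth at most two, no number restrictions, no quantifier other than $Q$, and only affine modifiers and triangular or left shoulder predicates.

In this section we assume that *either the connectives are those of Łukasiewicz, or they are those of Zadeh and the method is sigma-count or OWA.* We write $\wedge$ and $\vee$ for minimum and maximum. Both logics express them; in Łukasiewicz logic $C\wedge D$ is $C\sqcap(\neg C\sqcup D)$. Affine modifiers supply all rational constants.

Choose rationals $0<\beta<\beta+\delta<1$ such that $Q$ is affine and strictly increasing on a neighbourhood of $[\beta,\beta+\delta]$. Let $\ell$ be the affine modifier $\ell(p)=Q(\beta+\delta p)$.

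**Tests.** A *test* is a finite set of equations $C=D$ between concepts. An element $u$ *passes* it if $C(u)=D(u)$ for each equation. A relation on $[0,1]$ is *definable* if, for some test and concept names $X_1,\dots,X_k$, it consists of the tuples $(X_1(u),\dots,X_k(u))$ such that $u$ passes the test in some interpretation. We write $x$ for $X(u)$, and likewise for other names.

Definable relations are effectively closed under existential quantification and conjunction. For conjunction, rename so that the two tests share only their common variables, and in particular no role. A passing element can be replaced by a copy without incoming edges. Given two such elements that agree on the common variables, take the disjoint union of their interpretations and identify the two elements. The resulting element passes both tests.

Tests can state the following about the fillers of a crisp role $R$.

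- **T1.** $A$ is a *class*, meaning that it is $0$ or $1$ on every filler. The equation is $\exists R.(A\wedge\neg A)=\bot$. Inclusion, disjointness and non-emptiness of classes are stated similarly.
- **T2.** Every filler carries a *copy* $X'$ of $x$. The equations are $\exists R.X'=X$ and $\forall R.X'=X$.
- **T3.** The class $A$ has proportion $\beta+\delta p$. The equation is $(Q)R.A=\ell(P)$. Adding $X=\delta P$ states that $x\leq\delta$ and that the proportion is $\beta+x$.

**Averages.** Let $H\subseteq M$ be classes of proportions $\beta$ and $\beta+\delta$. Let $G$ be a concept that is $1$ on $H$ and $0$ outside $M$. Under both sigma-count and OWA,
$$\big((Q)R.G\big)(u)=\ell(\text{the average of }G\text{ over }M\setminus H).\tag{2}$$
For sigma-count this is immediate. For OWA, list $H$ first and $M\setminus H$ next. The weights on $H$ sum to $Q(\beta)$. The weights on $M\setminus H$ are all equal and sum to $Q(\beta+\delta)-Q(\beta)$.

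**Lemma 3** *Under sigma-count and OWA, the following relation is definable, also with the extra condition $p>0$:*
$$\mathrm{Mix}(p,x,y,z)\iff p\in\mathbb Q\ \text{ and }\ z=px+(1-p)y .$$

*Proof.* Require classes $H\subseteq U\subseteq M$ of proportions $\beta$, $\beta+\delta p$ and $\beta+\delta$. They exist exactly when $p$ is rational. Require copies $X',Y'$ and the equation
$$(Q)R.\big(H\vee(U\wedge X')\vee(M\wedge\neg U\wedge Y')\big)=\ell(Z).$$
By (2), this says $z=px+(1-p)y$. For $p>0$, require that $U\setminus H$ is non-empty. ∎

**Lemma 4** *(a) Weak linear inequalities with rational coefficients are definable. (b) From a test one can compute an ABox with one individual that is satisfiable iff some element passes the test.*

*Proof.* (a) The relation $z=(x+y)/2$ is definable, by $\frac x2\oplus\frac y2$ in Łukasiewicz logic and by Mix otherwise. Given an inequality, move terms and rescale so that all coefficients lie in $[0,1]$. Pad both sides with zeros to $2^r$ terms, and form their averages. Finally, $C\leq D$ is the equation $C\wedge D=C$.

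(b) Let the test be $\mathcal E=\{C_j=D_j\}_j$. In Łukasiewicz logic, the concept
$$\widehat{\mathcal E}=\textstyle\bigwedge_j(\neg C_j\sqcup D_j)\wedge(\neg D_j\sqcup C_j)$$
has degree $1$ exactly at the passing elements. We assert $\langle a{:}\widehat{\mathcal E},1\rangle$.

In Zadeh logic, two assertions can fix the degree of a concept to a rational constant. Take a new crisp role $R$ and new names $H,M,A,B_j$. Assert that $H\subseteq M$ are classes of proportions $\beta$ and $\beta+\delta$, and that $A$ is a non-empty subclass of $M\setminus H$. Put
$$G_j^-=H\vee\big(A\wedge(C_j\wedge D_j)\big)\vee(M\wedge\neg A\wedge B_j),$$
and define $G_j^+$ in the same way with $C_j\vee D_j$. Assert that $(Q)R.G_j^-$ and $(Q)R.G_j^+$ both have degree $\ell(1/2)$.

By (2), $G_j^-$ and $G_j^+$ then have the same average over $M\setminus H$. Since $G_j^-\leq G_j^+$, they coincide there. Hence every filler in $A$ passes $\mathcal E$. Conversely, suppose that $u$ passes $\mathcal E$. Let $A$ be half of $M\setminus H$ and consist of copies of $u$. Put $B_j=1-C_j(u)$ on the other half. Both averages are then $1/2$. ∎

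**Integers.** The concrete domain enters at this point.

**Lemma 5** *There is a definable relation $\Gamma$ with two properties. If $\Gamma(e,x)$, then $e=1/n$ and $x=k/n$ for some positive integers $n,k$. Conversely, $\Gamma(1/n,k/n)$ holds whenever $\beta n$ is an integer and $1\leq k\leq\delta n$.*

*Proof.* Let $T$ be a crisp concrete role. For $j\in\{-1,0,2\}$, put $d_j=L(\cdot\,;j,j+1)$ and require $\exists T.tri(\cdot\,;j,j+\frac12,j+1)=\bot$. Then no filler lies in $(j,j+1)$, so $d_j$ is the class of fillers that are at most $j$. Require $\exists T.tri(\cdot\,;-1,0,1)=\top$, which makes $0$ a filler. By T3, give $d_{-1}$, $d_0$ and $d_2$ the proportions $\beta$, $\beta+e$ and $\beta+x$.

The classes $d_{-1}$ and $d_0$ differ in the single value $0$. So $e=1/n$, where $n$ is the number of fillers, and $x$ is a positive multiple of $e$. For the converse, take $\beta n$ values below $-1$, the value $0$, $k-1$ values in $[1,2]$, and the remaining values above $3$. ∎

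One may instead use abstract classes $H\subseteq U\subseteq M$ with the same three proportions, requiring $U\setminus H\neq\emptyset$ and $(\geq2)R.(U\wedge\neg H)=\bot$. So Propositions 2–4 below also hold with this number restriction in place of the concrete domain.

Call $\rho\subseteq\mathbb N^k$ *codable* if there is a definable relation $\rho'(e,\bar x)$ such that:

- **C1.** if $\rho'(e,\bar x)$, then $e>0$ and $\bar x=e\bar n$ for some $\bar n\in\rho$;
- **C2.** if $\bar n\in\rho$, then $\rho'(1/N,\bar n/N)$ for all *sufficiently divisible* $N$, that is, for all positive multiples of some integer that depends on $\bar n$.

Codable relations are effectively closed under conjunction and existential quantification, using one common $e$. The set $\mathbb N$ is coded by $\nu(e,x):=\Gamma(e,x+e)$. From now on we impose $\nu$ on every variable that stands for an integer. Linear inequalities over $\mathbb N$ are codable by Lemma 4(a), with a constant $c$ replaced by $ce$. Divisibility by a positive integer is coded by $\Gamma(x,x+y)$, where $x$ stands for the divisor and $y$ for the dividend.

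With Łukasiewicz connectives, all of this applies to the Sugeno method. Thus any algorithm for Proposition 1 also solves integer linear systems with divisibility.

By Matiyasevich's theorem [9], solvability of polynomial equations in positive integers is undecidable. Such an equation is an existentially quantified conjunction of linear conditions and products. With Lemma 4(b) we obtain the following criterion.

**Lemma 6** *If multiplication of positive integers is codable, then satisfiability is undecidable.*

**Proposition 2** *For every quantifier $Q$, satisfiability of basic knowledge bases is undecidable under sigma-count and under OWA, in both Zadeh and Łukasiewicz logic.*

*Proof.* The relation $\exists w\,(\mathrm{Mix}(x,y,0,w)\wedge\mathrm{Mix}(e,z,0,w))$ says $xy=ez$, so it codes multiplication. All tests involved have depth at most one, and Lemma 4(b) adds at most one level. ∎

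For sigma-count, the roles need not be declared crisp. On fuzzy roles, Zadeh's formula is $Q\big(\sum_w\min(R(u,w),C(w))/\sum_wR(u,w)\big)$. We have $\min(r,\beta)\geq\beta r$, with equality only for $r\in\{0,1\}$. So the equation $(Q)R.\beta=Q(\beta)$, whose argument is a constant concept or predicate, forces $R$ to be crisp at $u$.

**Other t-norms.** We now take Łukasiewicz connectives and the max-$*$ method, with $*\neq\min$. We cannot expect to find a product in $*$ itself, since $*$ may be PL or may lack any smoothness. Instead we obtain bounded universal quantification.

By the Mostert–Shields theorem [7], a continuous t-norm other than $\min$ is, on some interval, order-isomorphic to the product or the Łukasiewicz t-norm. Both are strictly increasing in each argument on $[\frac23,1]^2$. Hence $*$ is strictly increasing in each argument on $I\times I$, for some $I=[c^-,c^+]$ with rationals $0<c^-<c^+<1$. Since $Q$ is continuous, PL and onto, we may choose $\beta$ and $\delta$ so that $Q$ maps $[\beta,\beta+\delta]$ into $I$.

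The relation
$$\Theta(c,t,v)\iff t\in[0,\delta]\cap\mathbb Q\ \text{ and }\ v=c*Q(\beta+t)$$
is definable. Take a class $A$ of proportion $\beta+t$, a copy $C'$ of $c$, and the equation $(Q)R.(A\wedge C')=V$.

**Lemma 7** *If $\rho(j,\bar n)$ is codable, then so is the relation "$\rho(j,\bar n)$ for all $1\leq j\leq l$" in the variables $l,\bar n$.*

*Proof.* Let $y$ and $\bar x$ stand for $l$ and $\bar n$, and let $v$ be an existentially quantified variable. Take a new crisp role $R$ and disjoint classes $H,M$, such that $H$ has proportion $\beta$ and $H\cup M$ has proportion $\beta+y$. Every filler receives copies of $e,y,\bar x,v$, and has its own variables $t_1,t_2,c_1,c_2$. We require, for $i=1,2$:

1. on $H$: $t_1=t_2=0$;
2. on $M$: $\rho'(e,t_1,\bar x)$, $\;e\leq t_1\leq y\;$ and $\;t_1+t_2=y+e$;
3. on $H\cup M$: $c_i\in I$ and $\Theta(c_i,t_i,v)$;
4. on the other fillers: $c_i=0$;
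5. at $u$: $(Q)R.C_i\leq v$.

This is a test, because "all fillers in the class $A$ pass $\mathcal E$" is the equation $\forall R.(\neg A\vee\widehat{\mathcal E})=\top$.

*Proof of C1.* We claim that for $i=1,2$ and all $s\geq0$,
$$Z=\{w\in M:t_i(w)\leq s\}\ \text{ has proportion at most } s.\tag{3}$$
Suppose that $Z\neq\emptyset$. Choose $w\in Z$ with the largest value $t=t_i(w)$, and put $c=c_i(w)$. Every $w'\in H\cup Z$ has $c_i(w')\geq c$, since otherwise
$$v=c_i(w')*Q(\beta+t_i(w'))<c*Q(\beta+t)=v.$$
Let $p$ be the proportion of fillers with $c_i\geq c$. These include $H\cup Z$ and lie in $H\cup M$, so $p\in[\beta,\beta+\delta]$. Condition 5 gives
$$c*Q(p)\leq v=c*Q(\beta+t).$$
By strict monotonicity, $p\leq\beta+t$. So $Z$ has proportion at most $t\leq s$, which proves (3).

On $M$, the value $t_1$ is a multiple of $e$. Suppose that it misses $je$ for some $1\leq j\leq y/e$. Then every filler in $M$ has $t_1\leq(j-1)e$ or $t_2\leq y-je$. By (3), $M$ has proportion at most $y-e$. But its proportion is $y$. Hence every such $je$ occurs, and condition 2 gives $\rho(j,\bar n)$.

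*Proof of C2.* Take $N$ sufficiently divisible for the finitely many tuples $(j,\bar n)$, with $\beta N$ an integer. Put $e=1/N$, $y=le$ and $v=c^+*Q(\beta)$. For large $N$ we have $y\leq\delta$ and, by continuity, $c^-*Q(\beta+y)\leq v$. So for each $t\in[0,y]$ there is a unique $c(t)\in I$ with $c(t)*Q(\beta+t)=v$, and $c(t)$ strictly decreases in $t$.

Take $N$ fillers, with $\beta N$ in $H$ and $l$ in $M$. Let $t_1$ run through $e,2e,\dots,le$ on $M$; then so does $t_2$. Put $c_i=c(t_i)$ on $H\cup M$, and attach to each filler the interpretations that witness conditions 1–4. In the max-$*$ formula for $C_i$, the first $\beta N$ terms are at most $v$. The term of rank $\beta N+j$ is $c(je)*Q(\beta+je)=v$ for $1\le j\le l$, and the remaining terms are $0$. So condition 5 holds. ∎

**Proposition 3** *Let $Q$ be any quantifier and $*$ any continuous t-norm. In Łukasiewicz logic with the max-$*$ method, satisfiability is decidable if and only if $*=\min$. If $*\neq\min$, it is already undecidable for basic knowledge bases.*

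*Proof.* Proposition 1 covers $*=\min$. Otherwise we use the classical fact that $F(m)=m(m+1)$ is the least common multiple of $m$ and $m+1$ (see [12]). For $m,l\geq1$, we have $l=F(m)$ iff $m\mid l$, $\;m+1\mid l$, and for every $1\leq j\leq l-1$ there are natural numbers $r,r'\leq j$ with
$$r<m,\quad r'<m+1,\quad r+r'\geq1,\quad m\mid j-r,\quad m+1\mid j-r'.$$
By Lemma 7, the graph of $F$ is codable by a test of depth two. Multiplication is then codable, since $2mn=F(m+n)-F(m)-F(n)$. Apply Lemma 6. In Łukasiewicz logic, Lemma 4(b) does not increase the depth. ∎

**Limits of the decidable case.** Two natural extensions of the logic in Proposition 1 are undecidable. The proof is in Appendix A.

**Proposition 4** *In Łukasiewicz logic with the Sugeno method, satisfiability of basic knowledge bases becomes undecidable if either of the following is added:*

*(a) one modifier that is three times continuously differentiable and not affine on some open interval, such as $x^2$ or $\sqrt x$;*

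*(b) the restricted quantifier "$Q$ of the $R$-fillers that are $C$ are $D$", with any semantics that depends only on the degrees at the fillers and returns $Q(|C\cap D|/|C|)$ on classes with $C\ne\emptyset$.*

In all these undecidable cases the BDB cannot even be approximated with error below $1/2$. Indeed, $glb(\mathcal K,a{:}\bot)$ is $0$ for satisfiable $\mathcal K$ and $1$ otherwise.

**Abstract roles only.** Without the constructs used for $\Gamma$, the rationals take the place of the integers. The proof is in Appendix B.

**Proposition 5** *Allow quantifiers on abstract roles only, and no number restrictions. Under sigma-count or OWA, in Zadeh or Łukasiewicz logic, satisfiability is many-one equivalent to deciding whether an integer polynomial has a rational zero. Hardness holds for every fixed $Q$ and the empty TBox.*

A recent preprint [11] states that the latter problem is undecidable. Given that result, this fragment is undecidable too. None of our proofs depends on it.

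## 5 RELATED WORK

Sánchez and Tettamanzi [14] introduced fuzzy quantifiers into DLs, and Straccia [16] proposed adding them to fuzzy $\mathcal{ALC}(\mathbf D)$. Section 3 keeps his plan of turning the BDB problem into an optimization problem, although Example 2 forces a different kind of constraint. The evaluation methods are standard; see [17, 18, 19] and the survey [5].

Undecidability of fuzzy $\mathcal{ALC}$ has been studied extensively, notably by Cerami and Straccia [4] and by Borgwardt, Distel and Peñaloza [3]. Those proofs use general concept inclusions to control role chains of unbounded length. Ours use no TBox and have depth at most two.

The closest positive results are by Schröder and Pattinson [15]. They decide Łukasiewicz DLs without general inclusions that have operators such as *generally* and *probably*, interpreted over probability distributions. Their weights are arbitrary reals, so the arithmetic of counting does not arise. In the two-valued case, linear constraints on numbers of successors are decidable in polynomial space (Demri and Lugiez [6]). There a proportion is only tested, and is never passed on as a truth degree.

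Similar questions arise for graph neural networks. Benedikt, Lu and Tan [2] show that PL networks which sum over outgoing neighbours have a decidable satisfiability problem, while incoming or global aggregation makes it undecidable. Sälzer, Bergsträßer and Lin [13] use mean aggregation to express polynomial counting constraints, which is related to Lemma 3. Simulating multiplication by the Taylor expansion of a curved constraint is an idea used by Miltzow and Schmiermann [10] for the existential theory of the reals. Appendix A adapts it to an integer grid.

## 6 CONCLUSIONS AND OUTLOOK

We have classified the sigma-count, OWA and max-$*$ methods for Łukasiewicz $\mathcal{ALC}(\mathbf D)$ with acyclic TBoxes, PL functions, finite interpretations and quantifiers over crisp roles. Exactly one of them, the Sugeno method, is decidable, and under it best degree bounds can be computed exactly. Sigma-count and OWA are undecidable already with Zadeh's connectives.

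We have not determined the complexity of the decidable case. The max-$*$ methods with $*\neq\min$ remain open under Zadeh's connectives, and also in the fragment of Proposition 5. Sugeno quantifiers over fuzzy roles and the quantified inclusion axioms suggested in [16] are not treated here.

## A ON CURVED MODIFIERS AND RESTRICTED QUANTIFIERS

We prove Proposition 4 by coding multiplication and applying Lemma 6.

**(a)** Let $f$ be the modifier. Choose a rational $\xi$ in its smooth interval with $c=f''(\xi)\neq0$. Replacing $f$ by $1-f$ if necessary, assume $c>0$. Put
$$D(s,t)=f(\xi+s+t)-f(\xi+s)-f(\xi+t)+f(\xi)=\int_0^s\!\!\int_0^t f''(\xi+s'+t')\,dt'\,ds'.$$
There are a rational $\eta>0$ and a constant $\Lambda>0$ such that, for $0\leq s,t\leq h\leq\eta$,
$$\tfrac12cst\leq D(s,t)\leq2cst,\qquad|D(s,t)-cst|\leq\Lambda h^3 .$$
Fix a rational $\kappa$ with $0<\kappa\leq c^2/(128\Lambda)$. Weak linear inequalities involving values of $D$ are definable by Lemma 4(a).

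For $x=me$, $y=ne$ and $z=le$, require that there are $h,h'\leq\eta$ with
$$e,x,y,z\leq h,\qquad D(h,h)\leq h',\qquad D(h,h')\leq\kappa D(e,e),\tag{4}$$
$$|D(x,y)-D(z,e)|\leq\tfrac14D(e,e).\tag{5}$$
From (4) we get $c^2h^3/4\leq2\kappa ce^2$, and so $2\Lambda h^3\leq ce^2/8$. Hence $D(x,y)-D(z,e)$ differs from $ce^2(mn-l)$ by at most $ce^2/8$. The right-hand side of (5) lies between $ce^2/8$ and $ce^2/2$. So, given (4), condition (5) holds iff $mn=l$.

It remains to satisfy (4) for fixed $m,n,l$ and small $e$. Take $h=Ke$ with $K=\max(m,n,l)$, and $h'=D(h,h)$. Then $D(h,h')\leq4c^2K^3e^3$. For small $e$ this is at most $\kappa ce^2/2\leq\kappa D(e,e)$.

**(b)** Require a class $C$ of proportion $\beta+x$. With the restricted quantifier, require subclasses $D_1\subseteq D_2\subseteq C$ whose proportions within $C$ are $\beta$ and $\beta+y$. Then $E=D_2\setminus D_1$ has proportion $(\beta+x)y\leq\delta$ among all fillers. Require a class $H$ disjoint from $E$, such that $H$ has proportion $\beta$ and $H\cup E$ has proportion $\beta+w$.

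These conditions force $w=(\beta+x)y$, and they can be met for all rational $x,y\in[0,\delta]$. So the product $xy=w-\beta y$ is definable on such arguments, and $xy=ez$ codes multiplication. ∎

## B QUANTIFIERS OVER ABSTRACT ROLES

We prove Proposition 5.

**Hardness.** Let $P$ be an integer polynomial of degree $r$. Every rational tuple has the form $((x_i-y_i)/e)_i$, with rationals $x_i,y_i\in[0,1]$ and $0<e\leq1$. Substitute this into $P$ and multiply by $e^r$. The result is a linear equation between monomials in the $x_i$, the $y_i$ and $e$. Lemma 3 defines rationality, the positivity of $e$, and each monomial. Lemma 4 then gives the ABox.

**Membership.** Eliminate the TBox as in Section 3, and take a model. For a fixed number of fillers, sigma-count and OWA are PL functions of the degrees. So the models of the same shape are described by a Boolean combination of rational linear inequalities, and we may assume that all degrees are rational.

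Fix $u$ and a crisp abstract role $R$ with $n\geq1$ fillers. We list rational-valued functions on the fillers whose averages determine all quantified restrictions at $(u,R)$. Under sigma-count, take the arguments $C$ of these restrictions.

Under OWA, write $Q(p)=\sum_j\lambda_j\min(p,t_j)$ with rational $\lambda_j$ and $t_j\in(0,1]$. Put $s_j=c_{\lceil t_jn\rceil}$, and let $\pi$ denote proportions. Then
$$\pi(C>s_j)\leq t_j\leq\pi(C\geq s_j).$$
Whenever these inequalities hold, the OWA value equals
$$\int_0^1Q(\pi(C>s))\,ds=\sum_j\lambda_j\big(t_js_j+\text{the average of }\max(C-s_j,0)\big).$$
So we take the functions $\max(C-s_j,0)$ and the indicators of $C>s_j$ and of $C\geq s_j$.

In both cases the number $q$ of functions is computably bounded. Keep the fillers denoted by individuals, and one witness for each $\exists$- and $\forall$-restriction, each with weight $1/n$. By Carathéodory's theorem over $\mathbb Q$, the total weight of the other fillers can be moved to at most $q+1$ of them, with positive rational weights and all averages unchanged. Clearing denominators gives integer weights. For every other role, keep only the witnesses and the fillers denoted by individuals.

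By induction on concepts, all degrees are preserved. Truncating as in Lemma 2 gives a weighted model of computably bounded size, in which concrete fillers have weight $1$. Conversely, the copying construction of Lemma 2 turns any such weighted model into a model.

For each of the finitely many shapes, the existence of suitable rational degrees, values and positive proportions is an existential sentence about the ordered field $\mathbb Q$. The disjunction of these sentences reduces to one polynomial equation. Non-negativity is expressed by four squares, $x\neq0$ by an inverse, conjunction by a sum of squares, and disjunction by a product. ∎
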